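# Undamped Large Steps in a Corrected Primal-Dual Interior Point Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Megiddo and Mizuno proved an $O(nL)$ iteration bound for a primal-dual interior point method whose step length is computed from the ratio test alone. Their rule requires a common primal and dual step length, and it damps the step quadratically near the boundary. We remove the damping and lower the bound by correcting the right-hand side of the Newton equation, using back-solves with the matrix already factorized. For every fixed $\theta\in[1/2,1)$, the resulting algorithm can move the fraction $\theta$ of the way to the boundary in every iteration. From a well-centered interior feasible point it needs $O(\sqrt nL)$ iterations and $O(\sqrt nL)$ back-solves in total. The same bounds hold for distinct primal and dual step lengths that are capped and have a bounded ratio. With $O(n)$ back-solves per iteration, the restriction on the ratio can be dropped and $O(L)$ iterations suffice. No line search, neighborhood test or potential function is used. The constants depend polynomially on $1/(1-\theta)$.

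**Key words:** Primal-Dual Interior Point Algorithm, Linear Program, Ratio Test, Large Step, Multiple Correctors, Polynomial-Time Convergence

**Abbreviated Title:** Undamped Large Steps

## 1. Introduction

Given an $m\times n$ matrix $A$ of rank $m$ and vectors $b\in\mathbb R^m$, $c\in\mathbb R^n$, we study the linear programs

$$
\begin{array}{llll}
\text{(P)} & \text{Minimize } c^Tx & \text{subject to} & Ax=b,\ x\ge0,\\
\text{(D)} & \text{Maximize } b^Ty & \text{subject to} & A^Ty+z=c,\ z\ge0.
\end{array}
$$

Let $S_{++}$ be the set of feasible triples $(x,y,z)$ with $x>0$ and $z>0$. We assume that a point $(x^0,y^0,z^0)\in S_{++}$ is given and that arithmetic is exact. At a point of $S_{++}$, put

$$
f=\frac{x^Tz}{n},\qquad v_j=\sqrt{x_jz_j},\qquad \pi=\min_j\frac{x_jz_j}{f}.
$$

The duality gap is $x^Tz=nf=\|v\|^2$. The number $\pi\in(0,1]$ equals 1 exactly on the central trajectory [16]. For a tolerance $0<\epsilon<(x^0)^Tz^0$ we write $\eta=\log((x^0)^Tz^0/\epsilon)$.

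All search directions in this paper solve a system

$$
Z\Delta x+X\Delta z=V(a-v+h),\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta z=0. \tag{1}
$$

Here $X,Z,V$ are the diagonal matrices of $x,z,v$. We call $a\ge0$ the *centering vector* and $h\ge0$ the *corrector*. The usual Newton direction [8] has $h=0$ and $a_j=\beta f/v_j$ for some $\beta\in[0,1]$. Once the matrix of (1) has been factorized, each right-hand side costs one *back-solve*.

The ratio test returns

$$
\hat\alpha_p=\sup\{t:x+t\Delta x\ge0\},\qquad \hat\alpha_d=\sup\{t:z+t\Delta z\ge0\},\qquad \hat\alpha=\min\{\hat\alpha_p,\hat\alpha_d\}.
$$

After step lengths $\alpha_p,\alpha_d$ are chosen, the next iterate is $(x+\alpha_p\Delta x,\ y+\alpha_d\Delta y,\ z+\alpha_d\Delta z)$. McShane, Monma and Shanno [15] moved a fixed fraction $\theta=0.9995$ of the way to the boundary in each space. Since $\hat\alpha_p$ or $\hat\alpha_d$ may be infinite [7, Appendix], a cap is needed, and the customary form of the rule is

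$$
\alpha_p=\min\{1,\theta\hat\alpha_p\},\qquad \alpha_d=\min\{1,\theta\hat\alpha_d\}. \tag{2}
$$

Kojima, Megiddo and Mizuno [7] asked how much can be proved for step lengths that depend only on the ratio test. Their Rule P uses the usual direction with $\beta^*\le\beta\le1/2$, a threshold $\alpha^*$, and

$$
\alpha_p=\alpha_d=\begin{cases}\theta\hat\alpha&\text{if }\hat\alpha\ge\alpha^*,\\ \theta\hat\alpha^2/\alpha^*&\text{otherwise.}\end{cases} \tag{3}
$$

Their Theorem 4.1 bounds the number of iterations by

$$
2\eta\max\left\{\frac2{\alpha^*},\frac{n\alpha^*}{\sigma_P^2}\right\},\qquad \sigma_P=\min\left\{\frac{(1-\theta)\alpha^*\beta^*}{2},\ \pi^0\right\}.
$$

For fixed parameters and a suitable initial point this is $O(nL)$, where $L$ is the input size. Their Rule G also admits distinct step lengths, subject to a test on the new duality gap, but for it they prove only global convergence. Four limitations remain in their polynomial bound:

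(i) The step is damped when $\hat\alpha$ is small.

(ii) The primal and dual step lengths must coincide.

(iii) The bound has order $n$, whereas short-step methods [9; 19] attain $\sqrt n$.

(iv) The bound grows like $(1/\pi^0)^2$ for a poorly centered initial point.

Long steps have been reconciled with the order $\sqrt n$ in other ways. Potential reduction [10] and the self-regular methods of Peng, Roos and Terlaky [20] select the step by a merit function, the latter at the cost of a factor $\log n$. Ai and Zhang [1] improved the $O(nL)$ wide-neighborhood bound of [8; 18] to $O(\sqrt nL)$, with a search that keeps the iterate in a prescribed neighborhood. Lee and Sidford [11] replaced $n$ by the rank, up to logarithmic factors, using short steps.

Recently Jiang, Kyng and Zöcklein [6] obtained a randomized method with $O(\log(n/\epsilon))$ iterations. Each iteration solves a nonlinear fixed-point equation to high accuracy and returns to a narrow neighborhood of the central trajectory. None of these methods takes its step length from the ratio test alone.

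The purpose of this paper is to remove (i)–(iv) while keeping that feature. Choose constants

$$
\tfrac12\le\theta<1,\qquad R\ge1,\qquad \delta=\frac{1-\theta}{R},\qquad K\ge\frac1\delta,\qquad \kappa=1-\frac1K. \tag{4}
$$

For a given centering vector, define

$$
T(h)=\kappa\,\big[\,V^{-1}|Z\Delta x-X\Delta z|-a-v\,\big]_+ , \tag{5}
$$

where $(\Delta x,\Delta y,\Delta z)$ solves (1) with the corrector $h$. Absolute values and positive parts $[\,\cdot\,]_+$ are taken componentwise. One evaluation of $T$ costs one back-solve. With $N=\lceil48K\sqrt R\,\rceil$, we generate

$$
h^{(0)}=0,\qquad h^{(i+1)}=\begin{cases}\dfrac{i+1}{i+2}\,T(h^{(i)})&\text{if }i<N,\\[2mm] T(h^{(i)})&\text{if }i\ge N,\end{cases} \tag{6}
$$

until the residual $s^{(i)}=h^{(i)}-T(h^{(i)})$ is small. We then use the direction belonging to $h^{(i)}$. We call this the *corrected primal-dual method*, or CPD method. Sections 3 and 4 give two versions, which specify $a$ and the stopping test. Note that $T(0)=0$ exactly when the full uncorrected step is feasible, and in that case no correction is made.

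The step lengths may be any numbers that satisfy **Rule F**:

$$
\frac{\hat\alpha}2\le\alpha_p\le\min\{2,\theta\hat\alpha_p\},\qquad
\frac{\hat\alpha}2\le\alpha_d\le\min\{2,\theta\hat\alpha_d\},\qquad
\frac1R\le\frac{\alpha_p}{\alpha_d}\le R. \tag{7}
$$

We will see that the CPD method always has $\hat\alpha\le2$. Hence Rule F contains the undamped common step

$$
\alpha_p=\alpha_d=\theta\hat\alpha, \tag{8}
$$

as well as the distinct steps

$$
\alpha_p=\min\{1,\theta\hat\alpha_p,R\theta\hat\alpha\},\qquad \alpha_d=\min\{1,\theta\hat\alpha_d,R\theta\hat\alpha\}. \tag{9}
$$

For fixed $\theta$, $R$ and $\beta^*$, and for $\eta\ge1$, we prove the following.

- If $\pi^0$ is bounded below by a positive constant, Rule F reaches the tolerance in $O(\sqrt n\,\eta)$ iterations and $O(\sqrt n\,\eta)$ back-solves in total (Theorem 4.1).
- From any point of $S_{++}$, it needs $O(\sqrt n\,(\eta+\log(1/\pi^0)))$ iterations, each with $O(\log 2n)$ back-solves (Theorem 3.1).
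- If $\pi^0$ is bounded below by a positive constant and $O(n)$ back-solves per iteration are allowed, rule (2) itself needs $O(\eta)$ iterations (Corollary 3.2).

The Appendix shows that the distinct steps of Rule G can be inserted at will without changing the order of the second bound. We know of no earlier polynomial bound for a primal-dual method that uses (2) or (8) in every iteration with a fixed $\theta$ close to 1.

The role of the corrector is as follows. A step to the fraction $\theta$ multiplies the blocking variable by $1-\theta$. Along the usual direction, the complementary variable may grow by a factor of only about $1+\theta$, so their product collapses. At a fixed point of $T$, the complementary variable grows enough to offset this loss, for every step allowed by Rule F. Orthogonality of the primal and dual directions then shows that a unit step along the corrected direction would still remove at least half of the gap.

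Several ingredients are borrowed. Reusing a factorization to lengthen the step is the idea of Mehrotra [17] and Gondzio [4]. The map $T$ composes a reflection with a scalar nonlinearity, as in the modulus method [2] and Peaceman–Rachford splitting [14]. The closest equation of this kind is the smooth one in [6], which characterizes the next central point. Splitting methods and interior point ideas are also combined in [13; 21]. The averaging in (6) is Halpern's [5]. The constant centering term in Section 3 comes from Darvay's direction [3], and the extra centering term in Section 4 follows Ai and Zhang [1]. Our contribution is the choice (5) and the proof that it makes undamped steps safe.

The results concern the corrected direction only; we make no claim about (2) or (8) with the usual direction. We do not improve the arithmetic complexity of [6]. Our constants are large when $\theta$ is close to 1, and we report no computational experiments.

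## 2. Notation

The following symbols refer to the current iteration. A superscript $k$ marks the $k$th iteration, and a superscript $+$ marks the next iterate.

$w_j=x_jz_j=v_j^2$ : the complementary products.

$\alpha=\min\{\alpha_p,\alpha_d\}$ and $\bar\alpha=\max\{\alpha_p,\alpha_d\}$.

$p=V^{-1}Z\Delta x$ and $q=V^{-1}X\Delta z$ : the scaled directions.

$g=[\,|p-q|-a-v\,]_+$, so that $T(h)=\kappa g$.

$s=h-T(h)$ : the residual.

$e$ : the vector of ones. Norms are Euclidean and logarithms are natural.

By (1), $p$ is the orthogonal projection of $a-v+h$ onto the null space of $AX^{1/2}Z^{-1/2}$, and $q$ is its projection onto the orthogonal complement. Thus

$$
p+q=a-v+h=a+s-v+\kappa g,\qquad p^Tq=0. \tag{10}
$$

Since $\Delta x_j/x_j=p_j/v_j$ and $\Delta z_j/z_j=q_j/v_j$, we also have

$$
w_j^+=(v_j+\alpha_pp_j)(v_j+\alpha_dq_j),\qquad
\frac1{\hat\alpha}=\max_j\frac{\max\{-p_j,-q_j\}}{v_j}, \tag{11}
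$$

the latter whenever $\hat\alpha$ is finite. Finally, (4) implies $K\ge2$ and $\kappa\ge1-\delta\ge1/2$.

## 3. Polynomial-time convergence from an arbitrary interior point

In addition to (4), fix $\beta^*\in(0,1/2]$ and put

$$
\sigma=\frac1{36}\min\left\{\delta\beta^*,\ \frac{\delta^2}{16R}\right\}.
$$

In each iteration, **Version 1** of the CPD method chooses some $\beta\in[\beta^*,1/2]$ and sets

$$
a_j=\min\left\{\frac{\beta f}{v_j},\ \frac14\sqrt{\frac fR}\right\}. \tag{12}
$$

This is the usual centering vector when $\pi\ge16R\beta^2$. The method takes the first corrector in (6) for which

$$
\|s\|\le\min\left\{\frac{\|v\|}{12\sqrt{KR}},\ 3\sqrt{\sigma f}\right\}. \tag{13}
$$

**Theorem 3.1.** *Let $(x^0,y^0,z^0)\in S_{++}$ be arbitrary, and define*

$$
\tilde\alpha=\frac12\left(1+\sqrt{\frac n{K\sigma}}\right)^{-1}.
$$

*Version 1 of the CPD method using Rule F is well defined and has the following properties.*

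(i) *Each iteration uses one factorization and at most $50K\sqrt R+K\log(1+n/(K\sigma))$ back-solves.*

(ii) *$\pi^k\ge\min\{\sigma,\ \pi^0\exp(k\tilde\alpha)\}$ for all $k$.*

(iii) *$c^Tx^k-b^Ty^k\le\epsilon$ whenever $k\ge1+(3\eta+\log(1/\pi^0))/\tilde\alpha$.*

For the common step (8), we may take $R=1$ and $K=1/(1-\theta)$. Then

$$
\frac1{\tilde\alpha}=2+12\sqrt{n\max\left\{\frac1{\beta^*},\frac{16}{1-\theta}\right\}}.
$$

The corresponding factor for Rule P is at least of order $n/((1-\theta)^2(\beta^*)^2\alpha^*)$. For example, with $\beta^*=1/n$ as in [15] and the other parameters and $\pi^0$ fixed, the iteration bound falls from $O(n^3\eta)$ to $O(n\eta)$.

A larger $K$ makes the restriction on $\alpha_p/\alpha_d$ hold automatically.

**Corollary 3.2.** *Let $R=4$ and $K=n/\min\{\sigma,\pi^0\}$. Run Version 1 with the step lengths (2). Then each iteration uses at most $101K$ back-solves and multiplies the duality gap by at most $11/12$. In particular, $\lceil12\eta\rceil$ iterations suffice.*

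The proofs rest on three lemmas, which will also serve in Section 4. Their common hypothesis is

$$
a\ge0,\qquad \|a\|\le\frac{\|v\|}{4\sqrt R},\qquad h\ge0,\qquad \|s\|\le\frac{\|v\|}{12\sqrt{KR}}. \tag{14}
$$

**Lemma 3.3.** *If (14) holds, then*

(i) $\|g\|\le1.9\sqrt K\,\|v\|$,

(ii) $v^T(p+q)\le-\|v\|^2/2$,

(iii) $\max\{v^Tp,\ v^Tq\}\le\|v\|^2/(32R)$,

(iv) $\big(1+\sqrt{n/(K\pi)}\big)^{-1}\le\hat\alpha\le2$.

*Proof:* Put $u=a+s$, so that $\|u\|\le\|v\|/(3\sqrt R)$. Define

$$
Q=(1-\kappa^2)\|g\|^2+2(1-\kappa)a^Tg-2\kappa s^Tg.
$$

We have $1-\kappa^2\ge3/(2K)$, $a^Tg\ge0$ and $2\kappa s^Tg\le\|g\|^2/K+K\|s\|^2$. Hence

$$
Q\ge\frac{\|g\|^2}{2K}-\frac{\|v\|^2}{144R}. \tag{15}
$$

If $g_j>0$, then $|p_j-q_j|=g_j+a_j+v_j$. Therefore the inequalities

$$
(p_j-q_j)^2\ge g_j^2+2g_j(a_j+v_j),\qquad (p_j-q_j-v_j)^2\ge g_j^2+2g_ja_j \tag{16}
$$

hold for every $j$; they are trivial when $g_j=0$. By (10), $\|p-q\|^2=\|p+q\|^2=\|u-v+\kappa g\|^2$. Summing the first inequality of (16) and expanding this square, we get

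$$
Q+2(1+\kappa)v^Tg\le\|u-v\|^2. \tag{17}
$$

From (15), (17) and $v^Tg\ge0$,

$$
\frac{\|g\|^2}{2K}\le\left(\frac{16}9+\frac1{144}\right)\|v\|^2=\frac{257}{144}\|v\|^2.
$$

Since $257/72<1.9^2$, this proves (i).

Because $4\kappa\le2(1+\kappa)$, the same two inequalities give $4\kappa v^Tg\le\|u-v\|^2+\|v\|^2/144$. Thus

$$
\begin{aligned}
4v^T(p+q)&=4v^Tu-4\|v\|^2+4\kappa v^Tg\\
&\le\|u+v\|^2+\frac{\|v\|^2}{144}-4\|v\|^2\\
&\le\left(\frac{257}{144}-4\right)\|v\|^2\le-2\|v\|^2,
\end{aligned}
$$

which is (ii).

Next,

$$
\begin{aligned}
4v^Tp&=4p^T(q+v)&&\text{(since }p^Tq=0)\\
&=\|u+\kappa g\|^2-\|p-q-v\|^2&&\text{(by (10))}\\
&\le\|u\|^2-Q&&\text{(by (16))}\\
&\le\left(\frac19+\frac1{144}\right)\frac{\|v\|^2}R\le\frac{\|v\|^2}{8R}.&&\text{(by (15))}
\end{aligned}
$$

Exchanging $p$ and $q$ completes the proof of (iii).

For every finite $t\in[0,\hat\alpha]$, (ii) gives $0\le(v+tp)^T(v+tq)\le(1-t/2)\|v\|^2$. Hence $\hat\alpha\le2$. Finally, (10) and $|p_j-q_j|\le g_j+a_j+v_j$ yield

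$$
\min\{p_j,q_j\}=\frac{p_j+q_j-|p_j-q_j|}2\ge-v_j-\frac12\left(\frac{g_j}K+|s_j|\right)\ge-v_j-\frac{\|v\|}{\sqrt K},
$$

where the last step uses (i) and (14). Divide by $v_j\ge\sqrt{\pi f}$ and apply (11) to obtain the lower bound in (iv). ∎

The next lemma uses a theorem of Lieder [12, Theorem 2.1]. If $F$ is a nonexpansive map of a Hilbert space with a fixed point $u^*$, and $u^{i+1}=\frac1{i+2}u^0+\frac{i+1}{i+2}F(u^i)$, then

$$
\|u^i-F(u^i)\|\le\frac{2\|u^0-u^*\|}{i+1}.
$$

**Lemma 3.4.** *Suppose that $a$ satisfies the first two conditions of (14). Then all correctors in (6) are nonnegative, and*

$$
\|s^{(N+i)}\|\le\kappa^i\,\frac{\|v\|}{12\sqrt{KR}}\qquad\text{for every }i\ge0.
$$

*Proof:* Nonnegativity is immediate from (5) and (6). The vector $p-q$ is the reflection of $a-v+h$ in a fixed subspace, and each function $t\mapsto[\,|t|-a_j-v_j]_+$ has Lipschitz constant 1. So $T$ is a contraction with constant $\kappa$.

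Its fixed point $h^*$ satisfies (14) with $s=0$. Hence $\|h^*\|\le2\sqrt K\|v\|$ by Lemma 3.3(i), and Lieder's theorem gives

$$
\|s^{(N)}\|\le\frac{4\sqrt K\|v\|}{48K\sqrt R}=\frac{\|v\|}{12\sqrt{KR}}.
$$

For $i\ge N$ we have $s^{(i+1)}=T(h^{(i)})-T(T(h^{(i)}))$, so $\|s^{(i+1)}\|\le\kappa\|s^{(i)}\|$. ∎

The following lemma replaces the damping in (3). Its lower bound (18) contains no term quadratic in the step length.

**Lemma 3.5.** *Assume (14) and Rule F. Then the new iterate lies in $S_{++}$, and $f^+\le(1-\alpha/3)f$. Moreover, for each $j$ there is a number $t\in\{\alpha_p,\alpha_d\}$ such that*

$$
w_j^+\ge(1-t)w_j+t\,v_j(\delta a_j-|s_j|) \tag{18}
$$

*and*

$$
w_j^+\ge\tfrac12\,t\,\delta v_ja_j. \tag{19}
$$

*Proof:* Rule F gives $x^+\ge(1-\theta)x$ and $z^+\ge(1-\theta)z$, so the new iterate is interior. By (10), (11) and Lemma 3.3,

$$
\begin{aligned}
nf^+&=\|v\|^2+\alpha_pv^Tp+\alpha_dv^Tq\\
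&\le\|v\|^2+\alpha\,v^T(p+q)+(\bar\alpha-\alpha)\max\{v^Tp,v^Tq\}\\
&\le\left(1-\frac\alpha2+\frac\alpha{32}\right)nf.\qquad\qquad(\text{since }\bar\alpha\le R\alpha)
\end{aligned}
$$

This proves the bound on $f^+$.

Fix $j$. Let $\ell\le M$ be the numbers $p_j,q_j$ in increasing order, and let $\alpha',\alpha''$ be their respective step lengths. Then

$$
w_j^+=(v_j+\alpha'\ell)(v_j+\alpha''M),\qquad v_j+\alpha'\ell\ge(1-\theta)v_j.
$$

Suppose first that $M\ge0$. Since $(1-\theta)\alpha''\ge\delta\alpha'$,

$$
w_j^+\ge w_j+\alpha'v_j\ell+(1-\theta)\alpha''v_jM\ge w_j+\alpha'v_j(\ell+\delta M).
$$

Furthermore,

$$
\begin{aligned}
\ell+\delta M&=\frac{1+\delta}2(p_j+q_j)-\frac{1-\delta}2|p_j-q_j|\\
&\ge\frac{1+\delta}2(a_j+s_j-v_j+\kappa g_j)-\frac{1-\delta}2(g_j+a_j+v_j)\\
&\ge\delta a_j-v_j-|s_j|.\qquad\qquad(\text{since }\kappa\ge1-\delta)
\end{aligned}
$$

Thus (18) holds with $t=\alpha'$.

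If $M<0$, then $\ell M>0$, and hence

$$
w_j^+\ge w_j+\bar\alpha v_j(\ell+M)\ge w_j+\bar\alpha v_j(a_j-v_j)
$$

by (10) and $h\ge0$. Thus (18) holds with $t=\bar\alpha$.

In both cases $M\ge(a_j-v_j)/2$ and $\alpha''\le2$, so $v_j+\alpha''M\ge\alpha''a_j/2$. It follows that

$$
w_j^+\ge\tfrac12(1-\theta)\alpha''v_ja_j\ge\tfrac12\,\delta\bar\alpha\,v_ja_j,
$$

which implies (19). ∎

**Proof of Theorem 3.1:**

The vector (12) satisfies the first two conditions of (14). We have $\kappa^i\le\exp(-i/K)$, so Lemma 3.4 shows that (13) holds at the latest for the corrector with index

$$
N+\left\lceil\frac K2\log\left(1+\frac n{K\sigma}\right)\right\rceil.
$$

This proves (i). The chosen corrector satisfies (14). In particular $\hat\alpha\le2$, so step lengths obeying Rule F exist.

Put $\lambda=6\sqrt\sigma$. By (12) and the definition of $\sigma$,

$$
\delta v_ja_j\ge\min\{\lambda^2f,\ \lambda\sqrt f\,v_j\}. \tag{20}
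$$

If $v_j\ge\lambda\sqrt f$, then $\lambda\sqrt f\,v_j\le w_j$. Otherwise $\lambda\sqrt f\,v_j\le\delta v_ja_j$ by (20). In either case (13) gives

$$
v_j|s_j|\le\tfrac12\lambda\sqrt f\,v_j\le\tfrac12(w_j+\delta v_ja_j).
$$

Using (18) when $t\le2/3$ and (19) when $t>2/3$, we obtain

$$
w_j^+\ge\big[1-\tfrac32t\big]_+w_j+\tfrac12t\,\delta v_ja_j.
$$

Let $\bar\pi=\min\{\pi,\sigma\}$. Then $w_j\ge\bar\pi f$, and (20) gives $\delta v_ja_j\ge6\sqrt{\sigma\bar\pi}\,f$. Hence

$$
\frac{w_j^+}f\ge\bar\pi\left(1-\frac32t+3t\sqrt{\frac\sigma{\bar\pi}}\right)\ge\bar\pi\left(1+\frac32\alpha\sqrt{\frac\sigma{\bar\pi}}\right).
$$

By Rule F and Lemma 3.3(iv),

$$
\alpha\sqrt{\frac\sigma{\bar\pi}}\ge\frac12\left(\sqrt{\frac{\bar\pi}\sigma}+\sqrt{\frac n{K\sigma}}\right)^{-1}\ge\tilde\alpha. \tag{21}
$$

Since $f^+\le f$, and $1+3\xi/2\ge\exp\xi$ for $0\le\xi\le1/2$, we conclude that

$$
\pi^+\ge\min\{\pi,\sigma\}\exp\tilde\alpha. \tag{22}
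$$

Assertion (ii) follows by induction.

By (ii), $\pi^k\ge\sigma$ for all $k\ge\lceil\log(1/\pi^0)/\tilde\alpha\rceil$. For these $k$, (21) gives $\alpha^k\ge\tilde\alpha$, and Lemma 3.5 gives $f^{k+1}\le f^k\exp(-\tilde\alpha/3)$. The gap does not increase in the earlier iterations, so (iii) follows. ∎

**Proof of Corollary 3.2:**

Since $\sigma\le\delta$, the given $K$ satisfies (4). Suppose that Rule F has held before iteration $k$. Then $\pi^k\ge\min\{\sigma,\pi^0\}$ by Theorem 3.1(ii), and $1/2\le\hat\alpha\le2$ by Lemma 3.3(iv).

Both step lengths in (2) therefore lie in $[\hat\alpha/2,1]\subset[1/4,1]$, and they satisfy Rule F with $R=4$. By induction, Rule F holds in every iteration. The assertions follow from Lemma 3.5 and Theorem 3.1(i), because $\alpha\ge1/4$ and $K\sigma\ge n$. ∎

## 4. An $O(\sqrt nL)$ bound on the total number of back-solves

For fixed parameters, the bound of Theorem 3.1 allows about $\log n$ back-solves in an iteration. We now remove this factor. The correction will be stopped early when $\hat\alpha$ is small, and the error left behind will be repaired by the next centering vector.

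Take $K=1/\delta$ in (4), and define

$$
\gamma=\frac\delta{48\sqrt R},\qquad \tau=\min\{\pi^0,\gamma^2\},\qquad \beta=\frac1{12}\sqrt{\frac\tau R},\qquad \Gamma=\frac4\delta\sqrt{\frac n\tau}.
$$

**Version 2** of the CPD method uses

$$
a_j=\frac{\beta f+\Gamma[\tau f-w_j]_+}{v_j}. \tag{23}
$$

This is the usual centering vector when $\pi\ge\tau$. The method takes the first corrector $h^{(i)}$ with $i\ge N$ for which

$$
R\,\hat\alpha\,\|s\|\le\gamma\sqrt{\tau f}, \tag{24}
$$

where $\hat\alpha$ and $s$ are those belonging to $h^{(i)}$.

**Theorem 4.1.** *Let $(x^0,y^0,z^0)\in S_{++}$. Version 2 of the CPD method using Rule F is well defined and has the following properties.*

(i) *$\pi^k\ge\tau/2$ and $\min\{\alpha_p^k,\alpha_d^k\}\ge\frac14\sqrt{\tau/n}$ for all $k$.*

(ii) *$c^Tx^k-b^Ty^k\le\epsilon$ whenever $k\ge12\eta\sqrt{n/\tau}$.*

(iii) *The total number of back-solves performed until the gap is first at most $\epsilon$ does not exceed*

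$$
300K^2R^{3/2}\sqrt{n/\tau}\,(3\eta+2).
$$

Standard artificial problems [9; 19] provide an initial point with $1/\pi^0=O(1)$ for which a tolerance with $\eta=O(L)$ suffices. For such a point we obtain the following.

**Corollary 4.2.** *Suppose that $1/(1-\theta)$, $R$ and $1/\pi^0$ are $O(1)$ and that $\eta=O(L)$. Then Version 2, with the step lengths (8) or (9), reaches the tolerance in $O(\sqrt nL)$ iterations and $O(\sqrt nL)$ back-solves in total.*

The proof of the theorem uses the condition

$$
\big\|[\tau fe-w]_+\big\|\le\gamma\tau f, \tag{25}
$$

which describes a neighborhood of the type introduced in [1]. The algorithm never tests it.

**Lemma 4.3.** *If the current iterate satisfies (25), then the iteration is well defined, (14) holds, $\pi\ge\tau/2$ and $\alpha\ge\frac14\sqrt{\tau/n}$. The new iterate again satisfies (25).*

*Proof:* Since $\gamma\le1/2$, (25) implies $w_j\ge\tau f/2$ for all $j$. Hence

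$$
\|a\|\le\frac{\beta f\sqrt n+\Gamma\gamma\tau f}{\sqrt{\tau f/2}}=\frac{\sqrt2}6\cdot\frac{\|v\|}{\sqrt R}\le\frac{\|v\|}{4\sqrt R}.
$$

By Lemma 3.4, every $h^{(i)}$ with $i\ge N$ satisfies (14), and the residuals tend to zero. Since $\hat\alpha\le2$ for all these correctors, (24) is eventually met. By Lemma 3.3(iv) and $K\ge2$,

$$
\frac1{\hat\alpha}\le1+\sqrt{\frac{2n}{K\tau}}\le2\sqrt{\frac n\tau}.
$$

Rule F now gives the bound on $\alpha$. In particular, $\alpha\delta\Gamma\ge1$. We also have $\delta\beta=4\gamma\sqrt\tau\ge4\tau$.

Fix $j$, take $t$ from Lemma 3.5, and put

$$
\zeta_j=\frac{R\hat\alpha|s_j|}{\sqrt{\tau f}}.
$$

By (24), $\|\zeta\|\le\gamma\le1/2$. We claim that

$$
w_j^+\ge(1-\zeta_j)\tau f. \tag{26}
$$

If $t\ge1/2$, then (19) gives $w_j^+\ge\delta\beta f/4\ge\tau f$.

Suppose that $t<1/2$, and let $W=\max\{w_j,\tau f\}$. Since $t\le R\hat\alpha$ and $v_j\le W/\sqrt{\tau f}$, we have $tv_j|s_j|\le\zeta_jW$. By (18) and (23),

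$$
\begin{aligned}
w_j^+&\ge(1-t)w_j+[\tau f-w_j]_++t\tau f-\zeta_jW&&(\text{since }t\delta\Gamma\ge1,\ \delta\beta\ge\tau)\\
&\ge(1-t-\zeta_j)W+t\tau f\\
&\ge(1-\zeta_j)\tau f.&&(\text{since }t+\zeta_j\le1,\ W\ge\tau f)
\end{aligned}
$$

This proves (26). As $f^+\le f$, it follows that $[\tau f^+-w_j^+]_+\le\zeta_j\tau f^+$ for every $j$. Taking norms gives (25) at the new iterate. ∎

The next lemma shows that an iteration with many correctors has a long step.

**Lemma 4.4.** *An iteration starting from a point that satisfies (25) uses at most $300K^2R^{3/2}\sqrt{n/\tau}\;\alpha$ back-solves.*

*Proof:* Let $h^{(N+I)}$ be the chosen corrector, so that the number of back-solves is $N+1+I$. By Lemma 4.3 and $K\ge2$,

$$
N+1\le49K\sqrt R\le98K^2R^{3/2}\sqrt{n/\tau}\;\alpha. \tag{27}
$$

Suppose that $I\ge1$. Let $\hat\alpha'$ and $s'$ belong to the preceding corrector $h^{(N+I-1)}$. The test (24) failed there, so

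$$
\frac1{\hat\alpha'}<\frac{R\|s'\|}{\gamma\sqrt{\tau f}}.
$$

The two correctors differ by $s'$. Since $p$ and $q$ are orthogonal projections of $a-v+h$, each of them changes by at most $\|s'\|$ in norm. By (11), $v_j\ge\sqrt{\tau f/2}$ and Lemma 3.4,

$$
\frac1{\hat\alpha}\le\frac1{\hat\alpha'}+\frac{\sqrt2\,\|s'\|}{\sqrt{\tau f}}\le\frac{2R\|s'\|}{\gamma\sqrt{\tau f}}\le\frac{2R}\gamma\,\kappa^{I-1}\sqrt{\frac n\tau}.
$$

On the other hand, $\kappa^{-(I-1)}\ge1+(I-1)/K\ge I/K$. Using $\hat\alpha\le2\alpha$ and $\gamma=1/(48K\sqrt R)$, we get

$$
I\le\frac{4RK}\gamma\sqrt{\frac n\tau}\;\alpha=192K^2R^{3/2}\sqrt{\frac n\tau}\;\alpha.
$$

This also holds for $I=0$. Adding (27) proves the lemma. ∎

**Proof of Theorem 4.1:**

The initial point satisfies (25) because $\tau\le\pi^0$. By Lemma 4.3, every iterate does, and (i) follows. Lemma 3.5 gives

$$
f^r\le f^0\exp\left(-\frac13\sum_{k=0}^{r-1}\alpha^k\right)\qquad\text{for every }r. \tag{28}
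$$

Together with (i), this proves (ii).

Let $r$ be the first index with $nf^r\le\epsilon$. Applying (28) to $r-1$ gives $\sum_{k=0}^{r-2}\alpha^k<3\eta$. Also $\alpha^{r-1}\le2$. Summing the bound of Lemma 4.4 over $k=0,\dots,r-1$ proves (iii). ∎

## Appendix. Inserting the distinct steps of Rule G

Rule G of [7] accepts distinct step lengths whenever they reduce the gap by a prescribed factor. We show that this option is compatible with a polynomial bound.

Fix $\bar\omega\in(0,1)$. A *free step* is a move to any point of $S_{++}$ such that

$$
x^+\ge(1-\theta)x,\qquad z^+\ge(1-\theta)z,\qquad f^+\le(1-\bar\omega)f.
$$

It may use the uncorrected direction with any $\beta$, including $\beta=0$, and its step lengths may have any ratio.

**Proposition A.1.** *Start from any point of $S_{++}$. Suppose that each iteration is either a free step or an iteration of Version 1 using Rule F. With $\tilde\alpha$ as in Theorem 3.1, the duality gap is at most $\epsilon$ after $k$ iterations whenever*

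$$
k>1+\frac{2\eta}{\bar\omega}+\frac1{\tilde\alpha}\left(3\eta+\log\frac1{\pi^0}+\frac{2\eta}{\bar\omega}\log\frac1{1-\theta}\right).
$$

*Proof:* Suppose that the gap after $k$ iterations exceeds $\epsilon$. Write $k=k_1+k_2+k_3$, where $k_1$ counts the free steps, $k_2$ counts the other steps starting with $\pi\ge\sigma$, and $k_3$ counts the rest. The gap never increases. Hence $k_1\le\eta/\bar\omega$, and $k_2\le3\eta/\tilde\alpha$ by (21) and Lemma 3.5.

Consider $\Phi=\log(\sigma/\min\{\pi,\sigma\})\ge0$, whose initial value is at most $\log(1/\pi^0)$. A free step satisfies $\pi^+\ge(1-\theta)^2\pi$, so it raises $\Phi$ by at most $2\log(1/(1-\theta))$. By (22), the other steps do not raise $\Phi$.

Again by (22), a step counted in $k_3$ either lowers $\Phi$ by at least $\tilde\alpha$ or ends with $\Phi=0$. Two steps of the latter kind must be separated by a free step. Therefore

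$$
k_3\le k_1+1+\frac1{\tilde\alpha}\left(\log\frac1{\pi^0}+2k_1\log\frac1{1-\theta}\right).
$$

Adding the three bounds contradicts the assumption on $k$. ∎
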